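\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cK}{\mathcal K}

\title{Efficient Robust Gaussian Mean Estimation\\ in $\ell_p$ Norms for $p>2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean of a $d$-dimensional Gaussian can be estimated from adversarially corrupted data in polynomial time, with nearly optimal Euclidean error and sample size. If the error is measured in $\ell_p$ with $p>2$, about $d^{2/p}$ observations suffice, but the estimators known to achieve this take exponential time. We determine what polynomial time can achieve, up to logarithmic factors, with lower bounds in the low-degree model. Write $p/2=m-1+\theta$ with $m$ an integer and $0<\theta\le1$. We give a polynomial-time estimator that reaches constant accuracy from $d^{\lambda(p)}\operatorname{polylog}d$ observations, where $1/\lambda(p)=m-1+\theta/(2-\theta)$, and we prove a low-degree lower bound with the same exponent. The exponent equals $2/p$ if $p$ is an even integer and is strictly larger otherwise. Thus $\ell_4$ has no computational gap, while in $\ell_3$ the exponent rises from $2/3$ to $3/4$. The bounds match at every sample size and every contamination level up to $1/10$. When the dimension is polynomial in the sample size, they extend to all symmetric norms, and one estimator attains them in all of these norms at once.
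\end{abstract}

\section{Introduction}
High-dimensional data often contain outliers, and often have far fewer observations than coordinates. The mean cannot then be estimated accurately in Euclidean norm, even from clean data. It can still be estimated in an $\ell_p$ norm with $p>2$, which tolerates many small coordinate errors and penalizes large ones. With $n$ clean Gaussian observations in dimension $d$, the sample mean has $\ell_p$ error of order $d^{1/p}/\sqrt n$. Hence $d^{2/p}$ observations give constant accuracy.

The same number suffices when a small constant fraction of the data is corrupted, provided that running time is unlimited \cite{scv,lm,dl}. For $p=2$, polynomial time suffices as well \cite{dkklms,lrv}. Steinhardt, Charikar and Valiant \cite{scv} gave an efficient algorithm for $1\le p\le2$. It approximately maximizes quadratic forms over the dual unit ball. For $p>2$ this step is the $2\to p$ norm problem, for which no constant-factor algorithm is known \cite{bbhksz,ht}. The familiar efficient methods fall short by a power of $d$. The coordinatewise median has a bias that grows like $d^{1/p}$, Euclidean algorithms need $d$ observations, and the semidefinite relaxation used for sparse means \cite{bdls} needs about $d^{4/p}$. How many observations does a polynomial-time estimator need? To our knowledge, this had not been determined for any $2<p<\infty$.

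We answer the question for every real $p>2$, in the sense that we give an algorithm and a matching lower bound against low-degree polynomials. The answer depends on the arithmetic of $p$, as Table~\ref{tab:rates} shows. Our algorithm uses one certificate for each even moment of the data and handles other exponents by interpolation. Interpolation loses a power of $d$, and the lower bound shows that this loss is unavoidable for low-degree methods.

\begin{table}[ht]
\centering
\caption{Exponent of $d$ in the sample size for constant $\ell_p$ accuracy at a constant contamination level. The third column combines the spectral method with the relaxation of \cite{bdls}, and equals the case $m=1$ of Theorem~\ref{thm:sym}. The last column is attained in polynomial time and matched by a low-degree lower bound.}\label{tab:rates}
\begin{tabular}{lccc}
\toprule
Norm & Unlimited time & Standard efficient tools & This paper\\
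\midrule
$\ell_3$ & $2/3$ & $4/5$ & $3/4$\\
$\ell_4$ & $1/2$ & $2/3$ & $1/2$\\
$\ell_5$ & $2/5$ & $4/7$ & $3/7$\\
$\ell_6$ & $1/3$ & $1/2$ & $1/3$\\
$\ell_p$, $p>2$ & $2/p$ & $4/(p+2)$ & $\lambda(p)$, see \eqref{eq:lambda}\\
\bottomrule
\end{tabular}
\end{table}

The main technical step is a certificate for the sparse eigenvalues of a Gaussian sample covariance matrix that covers every sparsity and every polynomial aspect ratio. Section~\ref{sec:model} gives the model and the theorems. Section~\ref{sec:construction} describes the estimator and the hard instances, and Section~\ref{sec:consequences} locates the computational gap. Section~\ref{sec:related} compares our tools with earlier ones and lists what we do not prove. Appendix~\ref{app:proofs} contains the proofs.

\section{Setting and main results}\label{sec:model}
Let $d\ge2$ and $0<\epsilon\le1/10$, with $\epsilon n$ a positive integer. The clean observations are $\mu+x_1,\ldots,\mu+x_n$, where $\mu\in\R^d$ is unknown and the $x_i$ are independent $N(0,I_d)$ vectors. An adversary, which may be randomized, sees them and replaces at most $\epsilon n$ of them. We observe the result $X_1,\ldots,X_n$. An estimator \emph{has error $\delta$} in a norm if, for every $\mu$ and every adversary, $\|\hat\mu-\mu\|\le\delta$ with probability at least $0.9$. Table~\ref{tab:notation} lists the notation.

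\begin{table}[ht]
\centering
\caption{Notation.}\label{tab:notation}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\Lambda=\log(nd)$ & logarithmic factor\\
$M_j=d+\sqrt{dn^j}$ & size of the certificate of order $j$\\
$\bar x$ & average of $x_1,\ldots,x_n$\\
$|v|$, $\ |v|_Z=\sqrt{v^\top Zv}$ & Euclidean norm; seminorm of a positive semidefinite $Z$\\
$v_k^*$ & $k$th largest absolute entry of $v$\\
$\one_k$ & vector of $k$ ones followed by $d-k$ zeros\\
\bottomrule
\end{tabular}
\end{table}

Our lower bounds use the low-degree model \cite{hopkins,kwb}. Let $\Prob_0$ be the law of a standard Gaussian $d\times n$ matrix. We call an error $\delta$ \emph{$D$-hard} if either no estimator has error $\delta$, or there is a law $\Prob_1$ on $d\times n$ matrices with two properties.
\begin{enumerate}
\item Every polynomial $f$ of degree at most $D$ in the entries satisfies
\begin{equation}\label{eq:lowdeg}
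 |\E_1f-\E_0f|\le\Lambda^{-1}\sqrt{\operatorname{Var}_0f}.
\end{equation}
\item Every estimator with error $\delta$ yields a test of $\Prob_0$ against $\Prob_1$ whose two error probabilities sum to at most $1/4$. The test calls the estimator once, evaluates the norm once, and uses $O(nd)$ other operations.
\end{enumerate}
An estimator with a $D$-hard error would therefore solve a testing problem on which all polynomials of degree $D$ have vanishing advantage.

\begin{theorem}\label{thm:main}
Fix a real $p>2$, and put $m=\lceil p/2\rceil$, $\theta=p/2-m+1$ and
\[
 \Gamma=\sqrt{\frac\epsilon n}\,\big(M_{m-1}^{1-\theta}M_m^{\theta}\big)^{1/p}.
\]
There are constants $c,C>0$, depending only on $p$, such that the following hold in the $\ell_p$ norm for all $n$, $d$ and $\epsilon$.
\begin{enumerate}
\item[(a)] An estimator with running time $(nd)^{O(p)}$ has error
\[
 C\Big(\epsilon\sqrt{\log(1/\epsilon)}+\frac{d^{1/p}}{\sqrt n}+\Lambda^C\Gamma\Big).
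\]
\item[(b)] For every integer $D\ge1$, the following error is $D$-hard:
\[
 c\Big(\epsilon+\frac{d^{1/p}}{\sqrt n}+\frac{\Gamma}{\sqrt{D\Lambda}}\Big).
\]
\item[(c)] With unlimited time, the best error lies between $c(\epsilon+d^{1/p}/\sqrt n)$ and $C(\epsilon\sqrt{\log(1/\epsilon)}+d^{1/p}/\sqrt n)$.
\end{enumerate}
\end{theorem}

Part (c) follows from standard arguments and serves as the benchmark. Parts (a) and (b) identify $\Gamma$ as the cost of computation. Polylogarithmic $D$ is the usual proxy for polynomial time, and for such $D$ the two bounds differ by logarithmic factors.

A norm is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Given an integer $m\ge1$, define
\begin{equation}\label{eq:ak}
 a_k=\min\Big\{n^{1/4},\ \min_{1\le j\le m}(M_j/k)^{1/(2j)}\Big\},\qquad 1\le k\le d.
\end{equation}

\begin{theorem}\label{thm:sym}
Fix an integer $m\ge1$. For a symmetric norm on $\R^d$, let
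\[
 \rho=\max_{1\le k\le d}\|\one_k\|\Big(\frac\epsilon{\sqrt k}+\frac1{\sqrt n}+\sqrt{\frac\epsilon n}\,a_k\Big).
\]
A single estimator with running time $(nd)^{O(m)}$ has error $C\Lambda^C\rho$ in every symmetric norm. If $d\le n^m$, the error $c\rho/\sqrt{D\Lambda}$ is $D$-hard for every symmetric norm and every integer $D\ge1$. The constants $c,C>0$ depend only on $m$.
\end{theorem}

\section{The estimator and why it works}\label{sec:construction}
\subsection{The integer-order certificates}
Outliers that move $k$ coordinates of the mean far must inflate the variance along a sign vector with $k$ nonzero entries. We search for such vectors through a sum-of-squares relaxation. The vectors are the solutions of
\begin{equation}\label{eq:constraints}
 z_r^3=z_r\quad(1\le r\le d),\qquad \sum_rz_r^2=k.
\end{equation}
A \emph{pseudo-expectation} is a linear functional $\pE$ on polynomials in $z$ of degree at most $8m$. It satisfies $\pE1=1$, is nonnegative on squares, and vanishes on multiples of $z_r^3-z_r$ and of $\sum_rz_r^2-k$. Let
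\[
 \cK_k=\{\pE zz^\top/k:\ \pE\text{ is a pseudo-expectation}\}.
\]
This set contains $zz^\top/k$ for every solution of \eqref{eq:constraints}. Maximizing a linear function over it is a semidefinite program of size $d^{O(m)}$. The next lemma shows that the relaxation finds little excess variance in clean data. We call $k$ \emph{dyadic} if it is a power of two and $1\le k\le d$.

\begin{lemma}\label{lem:clean}
For a sufficiently large constant $C_0=C_0(m)$, put
\[
 \eta_k=C_0\big\{\epsilon\log(1/\epsilon)+\Lambda^{C_0}ka_k^2/n\big\}.
\]
With probability at least $0.99$, for all dyadic $k$, all $Z\in\cK_k$, and all $v\in[0,1]^n$ with $\sum_iv_i\le5\epsilon n$,
\begin{equation}\label{eq:clean}
 \Big|\frac1n\sum_i|x_i-\bar x|_Z^2-1\Big|\le\eta_k,\qquad
 \frac1n\sum_iv_i|x_i-\bar x|_Z^2\le\eta_k.
\end{equation}
\end{lemma}

Here is the idea of the proof. Let $G$ be the $d\times n$ matrix with columns $x_i$ and rows $g_r$. Suppose that, for a unit vector $u$, there are $k$ rows with $\langle g_r,u\rangle\approx a$, where $a$ is large. Summing the $j$th Hermite polynomial of $\langle g_r,u\rangle$ over these rows gives about $ka^j$. We apply the Cauchy--Schwarz inequality to one of the $j$ copies of $u$. The cross terms between distinct rows form a quadratic form in a matrix of side $dn^{j-1}$, whose norm is about $M_j$. This gives roughly $(ka^j)^2\le kM_j$, that is, $a\le(M_j/k)^{1/(2j)}$. The remaining term $n^{1/4}$ in \eqref{eq:ak} comes from an entrywise bound on the sample covariance.

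\subsection{Combining two consecutive orders}
We use the certificates through a convex program. For $w\in[0,1]^n$, let
\[
 \Phi_Z(w)=\frac1{2n^2}\sum_{i,i'}(w_i+w_{i'}-1)_+\,|X_i-X_{i'}|_Z^2 .
\]
This weighted variance is convex in $w$ and linear in $Z$, and it does not involve the unknown mean.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{The estimator.} Given $X_1,\ldots,X_n$, the level $\epsilon$ and the order $m$:
\begin{enumerate}
\item Find $w\in[0,1]^n$ with $\sum_i(1-w_i)\le\epsilon n$ and $\Phi_Z(w)\le1+2\eta_k$ for all dyadic $k$ and all $Z\in\cK_k$. If none is found, return $0$.
\item Return the average $\hat\mu$ of the observations with $w_i\ge3/4$.
\end{enumerate}
\end{minipage}}
\end{center}

Step 1 asks for a point at which the convex function $\max_k\max_{Z\in\cK_k}(\Phi_Z(w)-1)/\eta_k$ is at most $2$. Under \eqref{eq:clean}, the indicator of the uncorrupted observations gives a value of at most $1$. Values and subgradients come from semidefinite programs, so the ellipsoid method takes time $(nd)^{O(m)}$. As is customary, we treat semidefinite programs as solvable in polynomial time and do not track numerical precision.

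Appendix~\ref{app:proofs} shows that, under \eqref{eq:clean}, the vector $\Delta=\hat\mu-\mu-\bar x$ satisfies
\begin{equation}\label{eq:profile}
 \Delta_k^*\le C\epsilon\sqrt{\frac{\log(1/\epsilon)}k}+C\Lambda^C\sqrt{\frac\epsilon n}\,a_k
 \qquad(1\le k\le d).
\end{equation}
This controls every symmetric norm of $\Delta$. For $\ell_p$, only the orders $m-1$ and $m$ matter.

\begin{lemma}\label{lem:interp}
With $p$, $m$ and $\theta$ as in Theorem~\ref{thm:main},
\[
 \tfrac12M_{m-1}^{1-\theta}M_m^\theta\ \le\ \max_{1\le k\le d}ka_k^p\ \le\ M_{m-1}^{1-\theta}M_m^\theta .
\]
\end{lemma}
\begin{proof}
The upper bound follows from $ka_k^p=(ka_k^{2m-2})^{1-\theta}(ka_k^{2m})^\theta$ and \eqref{eq:ak}. For the lower bound, let $b=M_m/M_{m-1}\le\sqrt n$ and $k_0=M_m/b^m\ge\sqrt d$. The sequence $M_j$ is a sum of two geometric sequences, so it is log-convex. Hence $M_j\ge k_0b^j$ for all integers $j\ge0$, and in particular $k_0\le M_0\le2d$. The integer $k=\lceil k_0/2\rceil$ is at most $\min\{k_0,d\}$, so $a_k^2\ge b$. Therefore $ka_k^p\ge k_0b^{p/2}/2=M_{m-1}^{1-\theta}M_m^\theta/2$.
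\end{proof}

\subsection{Why low-degree methods cannot do better}\label{sec:lower}
Choose a uniformly random set $S$ of $\epsilon n$ observations, and let $u\in\R^n$ be its centered and normalized indicator. We replace the Gaussian vector $Gu$ by an independent vector $\xi$:
\begin{equation}\label{eq:planted}
 u_i=\frac{\one\{i\in S\}-\epsilon}{\sqrt{n\epsilon(1-\epsilon)}},\qquad
 Y=G(I_n-uu^\top)+\xi u^\top .
\end{equation}
The entries of $\xi$ are independent, and of order $k$ of them have size about $a_k/\sqrt{D\Lambda}$. After a common Gaussian shift, the columns of $Y$ outside $S$ form an exact Gaussian sample with mean about $-\sqrt{\epsilon/n}\,\xi$. An accurate estimator must reveal this mean, and so must distinguish $Y$ from $G$.

Low-degree polynomials cannot make this distinction. Roughly, they detect an excess in the $2j$th moment of $\xi$ only when its total over the $d$ entries exceeds $\sqrt{dn^j}$. An excess smaller than $d$ can also be cancelled, by slightly changing the law of the small entries. The large entries are therefore hidden when $ka^{2j}$ is well below $d+\sqrt{dn^j}=M_j$ for every $j$, where $a$ is their size. This is the condition that defines $a_k$.

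\section{Where the gap appears}\label{sec:consequences}
\subsection{Sample size for constant accuracy}
Fix $p>2$, $\epsilon$, and a target error of at least $2C\epsilon\sqrt{\log(1/\epsilon)}$, and let $d$ grow. Define
\begin{equation}\label{eq:lambda}
 \lambda(p)=\Big(m-1+\frac\theta{2-\theta}\Big)^{-1},
 \qquad\text{to be compared with}\qquad \frac2p=(m-1+\theta)^{-1}.
\end{equation}
Since $M_{m-1}\ge d$ and $M_m\ge\sqrt{dn^m}$,
\[
 \Gamma^p=\epsilon^{p/2}\Big(\frac{M_{m-1}}{n^{m-1}}\Big)^{1-\theta}\Big(\frac{M_m}{n^m}\Big)^{\theta}
 \ge\epsilon^{p/2}\Big(\frac d{n^{1/\lambda(p)}}\Big)^{1-\theta/2}.
\]
The inequality is tight within a factor of two when $n^{m-1}\le d\le n^m$, which holds at $n=d^{\lambda(p)}$. Also, $\Gamma^p$ decreases in $n$ at least as fast as $n^{-1/2}$. By Theorem~\ref{thm:main}(a), $d^{\lambda(p)}\operatorname{polylog}d$ observations suffice in polynomial time. If $n\le d^{\lambda'}$ for a fixed $\lambda'<\lambda(p)$, then $\Gamma$ is at least a positive power of $d$. By part (b), the target error is then $D$-hard for some $D=d^{\Omega(1)}$. Finally, $\lambda(p)=2/p$ exactly when $\theta=1$, that is, when $p$ is an even integer.

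\subsection{Other regimes and other norms}
Write $\delta_0=d^{1/p}/\sqrt n$. If $p$ is even, then $\Gamma\le\sqrt\epsilon\,\delta_0+\sqrt{\epsilon\delta_0}$. Our estimator then has error $C\epsilon\sqrt{\log(1/\epsilon)}+C\Lambda^C\delta_0$ for all $n$, $d$ and $\epsilon$, which is nearly optimal among all estimators. For other $p>2$, the same bound on $\Gamma$ holds within a factor of two if $d\ge n^m$ or $d\le n^{m-1}$. The gap is thus confined to the window $d^{1/m}<n<d^{1/(m-1)}$.

Theorem~\ref{thm:sym} also recovers two familiar thresholds. For $\ell_2$ it gives $\rho\asymp\epsilon+\sqrt{d/n}$. For the Euclidean norm of the $s$ largest entries, with $s\le\sqrt d$, it gives $\rho\asymp\epsilon+\sqrt{s/n}+\sqrt{\epsilon s}\,n^{-1/4}$. This is of order $\epsilon$ once $n\gtrsim s^2/\epsilon^2$, the quadratic threshold known from robust sparse estimation \cite{bdls,dks}.

\section{Related work and limitations}\label{sec:related}
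Statistical guarantees in general norms are given in \cite{scv,lm,dl}. Cherapanamjeri et al.\ \cite{chkrt} compute a heavy-tailed estimator for general norms in time polynomial in the inverse failure probability. This is exponential in the number of median-of-means blocks, and hence in the number of outliers tolerated. Hopkins and Tiegel \cite{ht} study polynomial-factor approximations of the $2\to p$ norm in the worst case.

The closest earlier results concern sparse eigenvalue certificates. In our notation, d'Orsi, Kothari, Novikov and Steurer \cite{dkns} prove the certificate of order $j$ when $d\ge n^j\operatorname{polylog}n$, where $M_j\asymp d$. Fourth-moment certificates of this kind go back to \cite{bbhksz}. Diakonikolas, Hopkins, Pensia and Tiegel \cite{dhpt} obtain the order $j=2$ for smaller $d$, up to an arbitrarily small power of $n$. These certificates already have essentially the strength that our argument needs for even $p$ and for $2<p<4$, respectively. Non-even $p>4$ requires orders $j\ge3$ in the range $n^{j-1}<d<n^j$, which Lemmas~\ref{lem:matrix} and~\ref{lem:sos} supply.

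Several of our techniques are borrowed. Applying Cauchy--Schwarz to one tensor mode and rearranging the resulting matrix is a device from tensor decomposition and tensor PCA \cite{gm,hss}. Hidden directions with polynomial moment corrections are due to \cite{dks}, and a planted matrix similar to \eqref{eq:planted} is used for sparse PCA in \cite{dkns}. The formula for the low-degree norm appears in \cite{mw}. The upper bound in Lemma~\ref{lem:interp} is a form of H\"older interpolation between two integer orders. Dan \cite{dan} uses such an interpolation for two-sample testing in non-integral norms, where it loses no power of the dimension.

\paragraph{Limitations.}
The computational lower bounds are theorems about low-degree polynomials. They are evidence of hardness for polynomial time and do not prove it, and the low-degree heuristic has known counterexamples \cite{bhjk}. Our hard instances use dependent outliers, so we claim no lower bound for Huber's model with independent outliers. The upper bound assumes Gaussian noise with identity covariance and a known $\epsilon$. We have not optimized the logarithmic factors, and the semidefinite programs are too large for practical use.

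\section{Conclusion}
Robust Gaussian mean estimation in $\ell_p$, $p>2$, can be done in polynomial time from about $d^{\lambda(p)}$ observations, and low-degree methods cannot improve the exponent. The statistical exponent $2/p$ is reached exactly at the even integers. Both bounds are governed by the sequence $a_k$, which also gives the rate in every other symmetric norm.

\appendix
\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:sym}}\label{app:proofs}
Constants $c$ and $C$ depend only on $m$, or on $p$ in statements about $\ell_p$, and may change between lines. The indices $r,s$ refer to coordinates and $i,i'$ to observations.

\paragraph{Cited tools.}
We use three standard inequalities.
\begin{enumerate}
\item[(T1)] For independent random positive semidefinite $N\times N$ matrices $A_r$ \cite{tropp},
\[
 \E\Big\|\sum_rA_r\Big\|_\op\le2\Big\|\sum_r\E A_r\Big\|_\op+C\log(2N)\,\E\max_r\|A_r\|_\op .
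\]
\item[(T2)] For independent $g_r$, an independent copy $(g_r')$, and integrable functions $f_{rs}$ with values in a normed space, $\E\|\sum_{r\ne s}f_{rs}(g_r,g_s)\|\le C\,\E\|\sum_{r\ne s}f_{rs}(g_r,g_s')\|$ \cite[Theorem 3.1.1]{dlpg}.
\item[(T3)] For at most $d^2$ random vectors $V_\alpha$ whose entries are polynomials of degree at most $q$ in Gaussian variables, $\E\max_\alpha|V_\alpha|^2\le C_q\Lambda^q\max_\alpha\E|V_\alpha|^2$. This follows from the hypercontractive bound $(\E|V_\alpha|^{2l})^{1/l}\le(2l)^q\E|V_\alpha|^2$ with $l=\lceil\Lambda\rceil$.
\end{enumerate}

\paragraph{The matrix of cross terms.}
Fix $2\le j\le m$. For $g\in\R^n$, let $H(g)$ be the Hermite tensor $\E_{g'}(g+\mathrm ig')^{\otimes j}$, with $g'\sim N(0,I_n)$, written as a real $n\times n^{j-1}$ matrix. For standard Gaussian $g$, orthogonality of the Hermite polynomials gives
\begin{equation}\label{eq:isotropy}
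 \E\langle H(g),A\rangle^2\le j!\,\|A\|_F^2\quad\text{for every }A\in\R^{n\times n^{j-1}}.
\end{equation}
In particular, $\E\|H(g)\|_F^2\le j!\,n^j$. Write $H_r=H(g_r)$ for the rows $g_r$ of $G$. Let $B_j$ be the symmetric block matrix whose $(r,s)$ block is $H_s^\top H_r$ for $r\ne s$ and zero for $r=s$. The order of the two factors is important, since it is the reverse of the order in a Gram matrix.

\begin{lemma}\label{lem:matrix}
If $d\ge n^{j-1}$, then $\E\|B_j\|_\op\le C\Lambda^CM_j$.
\end{lemma}
\begin{proof}
Let $(H_s')$ be an independent copy of $(H_s)$, and let $W$ have blocks $W_{rs}=H_s'^\top H_r$ for all $r,s$. Deleting the diagonal blocks of a matrix at most doubles its operator norm. Hence (T2) gives $\E\|B_j\|_\op\le C\E\|W\|_\op$.

Let $V_s$ be the $s$th block column of $W$. Then $WW^\top=\sum_sV_sV_s^\top$, and the summands are independent given $H=(H_r)$. For a block vector $v=(v_r)$, the $\alpha$th entry of $V_s^\top v$ is $\langle H_s',\sum_rH_re_\alpha v_r^\top\rangle$. By \eqref{eq:isotropy},
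\[
 \E\big[|V_s^\top v|^2\mid H\big]\le j!\sum_{r,r'}\langle H_r,H_{r'}\rangle\langle v_r,v_{r'}\rangle\le j!\,\|\Sigma\|_\op|v|^2,
\]
where $\Sigma_{rr'}=\langle H_r,H_{r'}\rangle$. The matrix $\Sigma$ has the same norm as $\sum_r\operatorname{vec}(H_r)\operatorname{vec}(H_r)^\top$. So (T1), (T3) and \eqref{eq:isotropy} give $\E\|\Sigma\|_\op\le C\Lambda^C(d+n^j)$. Applying (T1) conditionally on $H$,
\begin{equation}\label{eq:W}
 \E\|W\|_\op^2\le C\Lambda^Cd(d+n^j)+C\Lambda\,\E\max_s\|V_s\|_\op^2 .
\end{equation}

Next, $\max_s\|V_s\|_\op^2$ is the norm of $\sum_r\operatorname{diag}_s(W_{rs}^\top W_{rs})$. These block-diagonal summands are independent given $H'=(H_s')$. For $v\in\R^{n^{j-1}}$, the $\alpha$th entry of $W_{rs}v$ is $\langle H_r,H_s'e_\alpha v^\top\rangle$, so
\[
 \E\big[|W_{rs}v|^2\mid H'\big]\le j!\,\|H_s'\|_F^2|v|^2,\qquad \E\|W_{rs}\|_F^2\le(j!)^2n^{2j-1}.
\]
By (T1) and (T3),
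\[
 \E\max_s\|V_s\|_\op^2\le Cd\,\E\max_s\|H_s'\|_F^2+C\Lambda\,\E\max_{r,s}\|W_{rs}\|_F^2
 \le C\Lambda^C(dn^j+n^{2j-1}).
\]
Since $n^{2j-1}\le dn^j$, \eqref{eq:W} gives $\E\|W\|_\op^2\le C\Lambda^C(d^2+dn^j)\le C\Lambda^CM_j^2$.
\end{proof}

\paragraph{From the matrix bound to a certificate.}
Write $f\preceq g$ if $g-f$ is a sum of squares modulo \eqref{eq:constraints}. This relation is preserved by addition and by multiplication with sums of squares. If $0\preceq f\preceq g$, then $f^2\preceq g^2$, because $g^2-f^2=(g-f)(g+f)$. The Cauchy--Schwarz inequality and the bound $v^\top Av\preceq\|A\|_\op|v|^2$ hold in this sense. Nonnegative univariate polynomials and nonnegative binary forms are sums of squares. We also use the following rule.
\begin{enumerate}
\item[(Q)] If a binary form $q$ is nonnegative on $[0,\infty)^2$ and $f,g\succeq0$, then $q(f,g)\succeq0$.
\end{enumerate}
It holds because such a form is a product of nonnegative quadratic forms and linear forms with nonnegative coefficients.

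\begin{lemma}\label{lem:sos}
Let $2\le j\le m$, $d\ge n^{j-1}$ and $\sqrt d\le k\le d$. Suppose that $\|B_j\|_\op\le LM_j$ and $\max_r|g_r|^2\le Ln$ for some $L\ge1$. Then every $Z\in\cK_k$ satisfies
\[
 \sum_i|x_i|_Z^2\le CLk(M_j/k)^{1/j}.
\]
\end{lemma}
\begin{proof}
Put $b=L(M_j/k)^{1/j}\ge1$, $\nu=Ln$, $h=\lceil j/2\rceil$ and $\iota=2h-j\in\{0,1\}$. Then
\begin{equation}\label{eq:scalars}
 \|B_j\|_\op\le kb^j,\qquad \nu^h\le kb^h .
\end{equation}
For the second inequality, $k\ge\sqrt d$ and $M_j\ge\sqrt{dn^j}$ give $k^{1-h/j}M_j^{h/j}\ge\sqrt{dn^h}$, and $d\ge n^{j-1}\ge n^h$. Define the following polynomials in $z$:
\[
 u=G^\top z,\quad R=|u|^2,\quad y_r=\langle g_r,u\rangle,\quad t_r=z_ry_r,\quad
 T_l=\sum_rt_r^{2l}\ \ (l\ge1),\quad \Psi=k(bR)^h .
\]
We have $\sum_rt_r=R$, and $T_l=\sum_rz_r^2y_r^{2l}$ modulo \eqref{eq:constraints}. Since $\sum_i|x_i|_Z^2=\pE R/k$, we must show that $\pE R\le Ck^2b$. All relations below have degree at most $8h+2\le8m$, so $\pE$ respects them. We first prove that $T_h^2\preceq C\Psi^2$.

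\emph{Step 1: passing to Hermite polynomials.}
Let $P_l(y,R)=\E(y+\mathrm i\sqrt R\,g_0)^l$ with $g_0\sim N(0,1)$. This is a real polynomial in $y$ and $R$. With $U=u^{\otimes(j-1)}$, the definition of $H_r$ and Gaussian integration by parts give
\begin{equation}\label{eq:HU}
 u^\top H_rU=P_j(y_r,R),\qquad H_rU=P_{j-1}(y_r,R)\,g_r-(j-1)P_{j-2}(y_r,R)\,u .
\end{equation}
Put $\sigma_r=z_r^2y_r^\iota$ and $F=\sum_r\sigma_rP_j(y_r,R)$. The polynomial $y^\iota P_j(y,R)$ is a form of degree $h$ in $(y^2,R)$ in which $y^{2h}$ has coefficient one. By (Q), $y_r^{2h}\preceq2y_r^\iota P_j(y_r,R)+CR^h$. Multiplying by $z_r^2$ and summing gives $T_h\preceq2F+C\Psi$, and hence
\begin{equation}\label{eq:TF}
 T_h^2\preceq8F^2+C\Psi^2 .
\end{equation}
Since $F=\langle u,\sum_r\sigma_rH_rU\rangle$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
 F^2\preceq R\,(\sigma\otimes U)^\top B_j(\sigma\otimes U)+R\sum_r\sigma_r^2|H_rU|^2 .
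\end{equation}

\emph{Step 2: the cross terms.}
By \eqref{eq:scalars} and $|U|^2=R^{j-1}$, the first term of \eqref{eq:CS} is $\preceq k(bR)^j|\sigma|^2$. If $\iota=0$, this equals $\Psi^2$. If $\iota=1$, it equals $\Psi\sum_rz_r^2y_r^2(bR)^{h-1}$, and (Q) gives $y_r^2(bR)^{h-1}\preceq y_r^{2h}+(bR)^h$. In both cases the first term is $\preceq\Psi T_h+\Psi^2$.

\emph{Step 3: the diagonal terms.}
By \eqref{eq:HU} and (Q),
\[
 |H_rU|^2\preceq2\nu P_{j-1}(y_r,R)^2+2(j-1)^2RP_{j-2}(y_r,R)^2\preceq C\nu(y_r^2+R)^{j-1}.
\]
Since $\iota+j-1=2h-1$, another use of (Q) shows that the second term of \eqref{eq:CS} is $\preceq C\nu RT_{2h-1}+C\nu kR^{2h}$. Both $\nu$ and $k$ are at most $kb^h$, so $\nu kR^{2h}\preceq\Psi^2$. For every $\beta>0$, (Q) and \eqref{eq:scalars} give
\[
 \nu R\,t_r^{2h-2}\preceq\beta t_r^{2h}+C_\beta(\nu R)^h\preceq\beta t_r^{2h}+C_\beta\Psi .
\]
Multiply by $t_r^{2h}$, sum over $r$, and use $T_{2h}\preceq T_h^2$. This yields $\nu RT_{2h-1}\preceq\beta T_h^2+C_\beta\Psi T_h$.

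\emph{Step 4: conclusion.}
Combining \eqref{eq:TF} with Steps 2 and 3,
\[
 T_h^2\preceq C\beta T_h^2+C_\beta'\Psi T_h+C\Psi^2,
\]
where $C$ does not depend on $\beta$. Choose $\beta=1/(4C)$ and use $C_\beta'\Psi T_h\preceq T_h^2/4+(C_\beta'\Psi)^2$. We obtain $T_h^2\preceq C\Psi^2$.

By convexity, the binary form $t^{2h}-\bar t^{\,2h}-2h\bar t^{\,2h-1}(t-\bar t)$ is nonnegative. Substitute $t=t_r$ and $\bar t=R/k$, multiply by $z_r^2$, and sum. The linear terms cancel, because $\sum_rz_r^2t_r=R=\sum_rz_r^2\bar t$ modulo \eqref{eq:constraints}. Thus $k(R/k)^{2h}\preceq T_h$. Squaring, and writing $f=R/(k^2b)$, we get $f^{4h}\preceq Cf^{2h}$. For large $C'$, the univariate polynomial $f^{4h}-Cf^{2h}-f+C'$ is nonnegative. Hence $\pE f\le C'$.
\end{proof}

\paragraph{Proof of Lemma~\ref{lem:clean}.}
Every $Z\in\cK_k$ is positive semidefinite with trace one. For $t=z_rz_s$, we have $(t^2\pm t)^2=2(t^2\pm t)$ modulo \eqref{eq:constraints}. Hence $|\pE z_rz_s|\le\pE z_r^2z_s^2$ and $\sum_{r,s}|Z_{rs}|\le k$. For any symmetric $A$, it follows that
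\[
 |\langle Z,A\rangle|\le\min\{k\max_{r,s}|A_{rs}|,\ \|A\|_\op\}.
\]
Let $A$ be any of $n^{-1}\sum_ix_ix_i^\top-I$, $\ \bar x\bar x^\top$, and $n^{-1}\sum_i\varsigma_ix_ix_i^\top$, where the $\varsigma_i$ are independent random signs. Bernstein's inequality, with a union bound over the entries or over a net of the sphere, gives $\E\max_{r,s}|A_{rs}|\le C\Lambda/\sqrt n$ and $\E\|A\|_\op\le CM_1/n$. With $q_k=\min\{k/\sqrt n,M_1/n\}$, we conclude that $\E\sup_{Z\in\cK_k}|\langle Z,A\rangle|\le C\Lambda q_k$.

Put $\tau=4\log(1/\epsilon)$. The map $t\mapsto(t-\tau)_+$ is $1$-Lipschitz and vanishes at zero. Symmetrization and the contraction inequality \cite[Theorem 4.12]{lt} therefore give
\[
 \E\sup_{Z\in\cK_k}\Big|\frac1n\sum_i(|x_i|_Z^2-\tau)_+-\E(|x_1|_Z^2-\tau)_+\Big|\le C\Lambda q_k .
\]
The variable $|x_1|_Z^2$ is a convex combination of squares of standard normal variables. By Jensen's inequality, $\E(|x_1|_Z^2-\tau)_+\le4\E e^{(g_0^2-\tau)/4}\le6\epsilon$. There are at most $2\Lambda$ dyadic values of $k$. By Markov's inequality, with probability at least $0.995$, all admissible $k$, $Z$ and $v$ satisfy
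\begin{equation}\label{eq:basic}
 \Big|\frac1n\sum_i|x_i|_Z^2-1\Big|+|\bar x|_Z^2\le C\Lambda^2q_k,\qquad
 \frac1n\sum_iv_i|x_i|_Z^2\le5\epsilon\tau+6\epsilon+C\Lambda^2q_k .
\end{equation}
By Lemma~\ref{lem:matrix}, (T3) and Markov's inequality, with probability at least $0.995$ the two norm conditions of Lemma~\ref{lem:sos} hold with $L=C\Lambda^C$ for all $2\le j\le m$ such that $n^{j-1}\le d$. We work on both events and use
\begin{equation}\label{eq:Mlower}
 (M_j/k)^{1/j}\ge\sqrt n\,(\sqrt d/k)^{1/j}.
\end{equation}

If $k\le\sqrt d$, then \eqref{eq:Mlower} gives $a_k^2=\sqrt n$. If $k>\sqrt d$, it gives $ka_k^2\ge\sqrt{nd}$, which is at least $M_1/2$ when $d<n$. So if $k\le\sqrt d$ or $d<n$, then $q_k\le2ka_k^2/n$, and \eqref{eq:clean} follows from \eqref{eq:basic}.

Now let $k>\sqrt d$ and $d\ge n$. Then $ka_k^2/n\ge1$, so $\eta_k\ge1$. Centering reduces the sum of squares, so it suffices to show that $n^{-1}\sum_i|x_i|_Z^2\le C\Lambda^Cka_k^2/n$. Let $j_0$ be the largest integer with $n^{j_0-1}\le d$. Then $M_{j_0}\le2\sqrt{dn^{j_0}}$. By \eqref{eq:Mlower}, dropping any orders $j>j_0$ from \eqref{eq:ak} increases $a_k^2$ by a factor of at most two. Among the remaining terms, $n^{1/4}$ and the order $j=1$ are covered by \eqref{eq:basic}, and the orders $2\le j\le\min\{m,j_0\}$ by Lemma~\ref{lem:sos}. \qed

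\paragraph{Error of the estimator.}
Assume \eqref{eq:clean}. Fix a dyadic $k$ and $Z\in\cK_k$, and write $\eta=\eta_k\ge2\epsilon$ and
\[
 V=\frac1n\sum_i|x_i-\bar x|_Z^2=\frac1{2n^2}\sum_{i,i'}|x_i-x_{i'}|_Z^2 .
\]
Let $\mathcal G$ be the set of uncorrupted indices. Its indicator has $\Phi_Z\le V\le1+\eta$, so Step 1 of the estimator returns some $w$.

Put $v_i=1-w_i$ on $\mathcal G$ and $v_i=1$ elsewhere, so that $\sum_iv_i\le2\epsilon n$. The coefficient $1-v_i-v_{i'}$ is at most $(w_i+w_{i'}-1)_+$ when $i,i'\in\mathcal G$, and is nonpositive otherwise. The pairs inside $\mathcal G$ therefore contribute to $\Phi_Z(w)$ at least
\[
 \frac1{2n^2}\sum_{i,i'}(1-v_i-v_{i'})|x_i-x_{i'}|_Z^2
 =V-\frac1n\sum_iv_i\big(|x_i-\bar x|_Z^2+V\big)\ge(1-2\epsilon)V-\eta\ge1-3\eta .
\]
All other pairs thus contribute at most $5\eta$.

Let $J=\{i:w_i\ge3/4\}$ and $J_0=J\cap\mathcal G$, and let $\mu_0$ be the average of the $X_i$ over $J_0$. At most $4\epsilon n$ indices lie outside $J$, so at most $5\epsilon n\le n/2$ lie outside $J_0$. Pairs between $J\setminus J_0$ and $J_0$ have coefficient at least $1/2$. By Jensen's inequality they contribute at least $(4n)^{-1}\sum_{i\in J\setminus J_0}|X_i-\mu_0|_Z^2$, so this last sum is at most $20n\eta$. Now
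\[
 \Delta=\frac1{|J|}\sum_{i\in J\setminus J_0}(X_i-\mu_0)-\frac1{|J_0|}\sum_{i\notin J_0}(x_i-\bar x).
\]
The two sums have at most $\epsilon n$ and $5\epsilon n$ terms. The Cauchy--Schwarz inequality and \eqref{eq:clean} give
\[
 |\Delta|_Z\le2\sqrt{20\epsilon\eta}+2\sqrt{5\epsilon\eta}\le14\sqrt{\epsilon\eta}.
\]
Take $Z=zz^\top/k$, where $z$ holds the signs of the $k$ entries of $\Delta$ that are largest in absolute value. Then $\sqrt k\,\Delta_k^*\le14\sqrt{\epsilon\eta_k}$, which is \eqref{eq:profile} for dyadic $k$. For other $k$, round down to a dyadic value. This changes the right side of \eqref{eq:profile} by a factor of at most $\sqrt2$.

For $p>2$ the series $\sum_kk^{-p/2}$ converges, and Lemma~\ref{lem:interp} gives $\sum_ka_k^p\le(1+\log d)M_{m-1}^{1-\theta}M_m^\theta$. Also $\|\bar x\|_p\le Cd^{1/p}/\sqrt n$ with probability $0.99$. This proves Theorem~\ref{thm:main}(a).

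A symmetric norm is monotone in the absolute values of the entries, so $\|v\|\le\sum_{k\text{ dyadic}}v_k^*\|\one_k\|$. Also $\log(1/\epsilon)\le\Lambda$, and $\|\bar x\|_\infty\le C\sqrt{\Lambda/n}$ with probability $0.99$. This proves the upper bound of Theorem~\ref{thm:sym}.

\paragraph{Statistical bounds.}
We claim that any estimator with error $\delta$ in a symmetric norm satisfies
\begin{equation}\label{eq:stat}
 \delta\ge\frac{\epsilon\|\one_k\|}{20\sqrt k}\quad(1\le k\le d),\qquad \delta\ge\frac{\|\one_d\|}{8\sqrt n}.
\end{equation}
Let $v=\epsilon\one_k/(10\sqrt k)$. The laws $N(0,I)$ and $N(v,I)$ are within $\epsilon/20$ in total variation. Samples from them can thus be coupled to differ in at most $\epsilon n$ places with probability at least $0.95$, in which case the adversary can turn one into the other. With positive probability the same output is within $\delta$ of both $0$ and $v$, so $2\delta\ge\|v\|$.

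For the second bound, draw $\mu\sim N(0,I/n)$ and use clean data. Two conditionally independent draws from the posterior are both within $\delta$ of $\hat\mu$ with probability at least $0.8$. Their difference is $N(0,I/n)$. With probability at least $1/2$, at least half of its entries exceed $1/(2\sqrt n)$ in absolute value, and then its norm is at least $\|\one_d\|/(4\sqrt n)$. This proves \eqref{eq:stat}, and with it the lower bound in Theorem~\ref{thm:main}(c).

For the upper bound in (c), the $\ell_p$ norm is $1$-Lipschitz for the Euclidean metric. Gaussian concentration and a union bound show that, with probability $0.9$, the average of the $x_i$ over every set of at least $(1-2\epsilon)n$ indices has $\ell_p$ norm at most $\delta_1=C(d^{1/p}/\sqrt n+\epsilon\sqrt{\log(1/\epsilon)})$. As in \cite{scv}, search for a point $\hat\mu$ and a set of $(1-\epsilon)n$ observations in which every subset of size at least $(1-2\epsilon)n$ has its average within $\delta_1$ of $\hat\mu$. The point $\mu$ and any $(1-\epsilon)n$ uncorrupted observations qualify. Any qualifying set contains at least $(1-2\epsilon)n$ uncorrupted observations, so $\|\hat\mu-\mu\|_p\le2\delta_1$.

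\paragraph{The planted law.}
Let $d\le n^m$, and fix a symmetric norm and integers $k\le d$ and $D\ge1$. Put $\kappa=C_1D\Lambda$ and $a=a_k/\sqrt\kappa$. Here $C_1$ is a large constant chosen last, and no constant $C$ in this paragraph or the next depends on it. We will show that
\begin{equation}\label{eq:claim}
 \text{the error }\ c\sqrt{\epsilon/n}\;a\,\|\one_k\|\ \text{ is $D$-hard.}
\end{equation}
If $\sqrt\epsilon\,a\le1$, this follows from \eqref{eq:stat}. If $k>d/200$, then $a_k^2\le M_1/k\le200(1+\sqrt{n/d})$. In that case $\sqrt{\epsilon/n}\,a\le C(1/\sqrt n+\epsilon/\sqrt d)$, and \eqref{eq:stat} again suffices. Since $a\le n^{1/4}$, we may therefore assume that
\[
 a\ge1,\qquad \epsilon\ge n^{-1/2},\qquad \pi:=100k/d\le1/2 .
\]
Let $j_1\ge0$ be the smallest integer with $d\le n^{j_1+1}$, so that $j_1+1\le m$. From \eqref{eq:ak},
\begin{equation}\label{eq:tworanges}
 ka_k^{2j}\le2d\quad(1\le j\le j_1),\qquad ka_k^{2j}\le2\sqrt{dn^j}\quad(j>j_1).
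\end{equation}
The second bound holds at $j=j_1+1$ by the definition of $a_k$, and extends to larger $j$ because $a_k^2\le\sqrt n$.

Let $\psi_l$ be the orthonormal Hermite polynomials, and set
\[
 \mathcal A_0=(1-\pi)N(0,1)+\tfrac\pi2N(a,1)+\tfrac\pi2N(-a,1).
\]
This law is symmetric and has $\E_{\mathcal A_0}\psi_{2j}=\pi a^{2j}/\sqrt{(2j)!}$ for $j\ge1$. Let $q$ be the unique even polynomial of degree at most $2j_1$ with
\[
 \int_{-1}^1q=0,\qquad\int_{-1}^1q\,\psi_{2j}=\E_{\mathcal A_0}\psi_{2j}\quad(1\le j\le j_1).
\]
If $j_1=0$, then $q=0$. Otherwise $q$ is a fixed linear function of the right-hand sides, so \eqref{eq:tworanges} gives $\sup_{[-1,1]}|q|\le C\pi a^{2j_1}\le C/\kappa$. For large $C_1$, this is below the density of $(1-\pi)N(0,1)$ on $[-1,1]$. Subtracting $q$ on $[-1,1]$ from the density of $\mathcal A_0$ therefore gives a symmetric probability law $\mathcal A$, which still contains the two shifted components.

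Write $\alpha_l=\E_{\mathcal A}\psi_l$. Then $\alpha_0=1$, and $\alpha_l=0$ if $l$ is odd or $1\le l\le2j_1$. Cram\'er's inequality gives $|\psi_l|\le2$ on $[-1,1]$ for all $l$. Hence $|\alpha_{2j}|\le C\pi a^{2j}$ for $j>j_1$, and \eqref{eq:tworanges} yields
\begin{equation}\label{eq:coeff}
 d\,\alpha_{2j}^2\le Cn^j\kappa^{-2j}\qquad\text{for all }j\ge1 .
\end{equation}
Let $\Prob_1$ be the law of $Y$ in \eqref{eq:planted}, where $G$, $S$ and $\xi\sim\mathcal A^{\otimes d}$ are independent.

\paragraph{The low-degree norm.}
Given $u$, the rows $Y_r$ of $Y$ are independent. Each has the square-integrable likelihood ratio $\sum_l\alpha_l\psi_l(\langle Y_r,u\rangle)$ with respect to $N(0,I_n)$. For unit vectors $u$ and $u'$,
\[
 \E_0\,\psi_l(\langle Y_r,u\rangle)\psi_{l'}(\langle Y_r,u'\rangle)=\one\{l=l'\}\langle u,u'\rangle^l .
\]
Let $\mathcal L_D$ be the projection of $d\Prob_1/d\Prob_0$ in $L^2(\Prob_0)$ onto polynomials of degree at most $D$. With $(S',u')$ an independent copy of $(S,u)$,
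\[
 \E_0\mathcal L_D^2=\sum_{l_1+\cdots+l_d\le D}\Big(\prod_r\alpha_{l_r}^2\Big)\,\E\langle u,u'\rangle^{l_1+\cdots+l_d}.
\]
Here $\langle u,u'\rangle=(|S\cap S'|-\epsilon^2n)/\{n\epsilon(1-\epsilon)\}$. The overlap $|S\cap S'|$ is hypergeometric, so it is dominated in convex order by a $\operatorname{Binomial}(\epsilon n,\epsilon)$ variable \cite{hoeffding}. Bernstein's inequality and $\epsilon\ge n^{-1/2}$ then give, for $1\le t\le D$,
\[
 \big(\E|\langle u,u'\rangle|^t\big)^{1/t}\le C\Big(\sqrt{\frac tn}+\frac t{\epsilon n}\Big)\le\frac{CD}{\sqrt n}=:\omega .
\]
By \eqref{eq:coeff}, for large $C_1$,
\[
 \E_0\mathcal L_D^2\le\Big(1+\sum_{j\ge1}\alpha_{2j}^2\omega^{2j}\Big)^d
 \le\exp\Big\{C\sum_{j\ge1}(CD/\kappa)^{2j}\Big\}\le1+\Lambda^{-2}.
\]
For $f$ of degree at most $D$, we have $\E_1f-\E_0f=\E_0[(\mathcal L_D-1)(f-\E_0f)]$. The Cauchy--Schwarz inequality now proves \eqref{eq:lowdeg}.

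\paragraph{From an estimator to a test.}
Put $\gamma=\sqrt{\epsilon/\{n(1-\epsilon)\}}$, so that $u_i=-\gamma$ for $i\notin S$. Suppose that an estimator has error $\delta<\gamma a\|\one_k\|/2$. Given a matrix $Y$, draw an independent $\zeta\sim N(0,\gamma^2I_d)$, add it to every column, and run the estimator on the columns. Reject $\Prob_0$ if $\|\hat\mu-\zeta\|>\delta$.

Under $\Prob_0$, given $\zeta$, the input is a clean sample with mean $\zeta$. The test therefore rejects with probability at most $0.1$.

Under $\Prob_1$, condition on $S$ and $\xi$. The rows of the input are independent. Restricted to the columns outside $S$, row $r$ is Gaussian with all means equal to $-\gamma\xi_r$. The matrix $G(I_n-uu^\top)$ contributes the covariances $\one\{i=i'\}-\gamma^2$, and $\zeta_r$ adds $\gamma^2$ to each of them. The columns outside $S$ are thus independent $N(-\gamma\xi,I_d)$ vectors. An adversary can draw the other $\epsilon n$ columns from their conditional law, so $\|\hat\mu+\gamma\xi\|\le\delta$ with probability at least $0.9$.

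Unconditionally, the entries of $\gamma\xi+\zeta$ are independent. Each has absolute value at least $\gamma a$ with probability at least $\pi/2=50k/d$. By a Chernoff bound, at least $k$ of them do so with probability at least $0.99$. On the intersection of the two events,
\[
 \|\hat\mu-\zeta\|\ge\|\gamma\xi+\zeta\|-\delta\ge\gamma a\|\one_k\|-\delta>\delta .
\]
The two error probabilities sum to at most $0.21$, which proves \eqref{eq:claim}.

\paragraph{Completing the lower bounds.}
Any error smaller than a $D$-hard error is $D$-hard. Up to a constant factor, it therefore suffices to treat each summand of a lower bound separately. The lower bound of Theorem~\ref{thm:sym} follows from \eqref{eq:stat} and \eqref{eq:claim}.

In Theorem~\ref{thm:main}(b), the first two summands are covered by \eqref{eq:stat}. If $d>n^m$, then $M_{m-1}$ and $M_m$ are at most $2d$, so $\Gamma\le2d^{1/p}/\sqrt n$ and \eqref{eq:stat} covers the third summand too. If $d\le n^m$, apply \eqref{eq:claim} with $\|\one_k\|_p=k^{1/p}$ and the maximizing $k$ of Lemma~\ref{lem:interp}, for which $\sqrt{\epsilon/n}\,a_kk^{1/p}\ge\Gamma/2$. \qed

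\end{document}
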